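# Sharp Power Imbalance Bounds for Intentional Controlled Islanding via a Signed Győri–Lovász Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controlled islanding splits a power grid into connected islands with small power imbalances. The known guarantee for islanding by node migration needs an assumption along the whole trajectory, gives no convergence rate, and degrades linearly with the number $n_\mu$ of islands. We give centralized polynomial-time algorithms whose guarantees are sharp and do not degrade with $n_\mu$. The first applies to every connected grid. The second applies to $n_\mu$-connected grids with at least $2n_\mu-1$ nodes, and also brings every island within one maximal nodal power of the mean imbalance. On 2-connected grids with $n$ nodes, the output is reached from any initial partition in $O(n_\mu n)$ migrations. The main tool is a polynomial-time Győri–Lovász theorem for weights of both signs, which answers a question of Soltan, Yannakakis and Zussman.

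## I. Introduction

A grid threatened by a cascading failure can be deliberately split into islands. Each island must then match its own generation and demand, so its power imbalance should be small.

Lo Iudice, Cardona-Rivera, Grotta, Coraggio and di Bernardo [1] let nodes migrate greedily among $n_\mu$ islands. Assuming that suitable boundary nodes exist at every step, they show that the process stops, and they bound the gap between the average absolute imbalance and its ideal value. For a balanced grid their bound is about $n_\mu\bar p/4$, where $\bar p$ is the largest absolute nodal power.

Much more is known when all node weights have one sign. Győri [2] and Lovász [3] proved that an $n_\mu$-connected graph splits into $n_\mu$ connected parts with prescribed roots and sizes, and Chen et al. [4] gave a weighted version. Hajiaghayi, JafariRaviz, Kaviani and Mohammadkhani [5] recently obtained polynomial-time algorithms for both. For weights of both signs, Bárány and Grinberg [6] treated paths, and Soltan, Yannakakis and Zussman [7] treated two islands in 2-connected graphs and three in 3-connected graphs. The latter asked whether the Győri–Lovász theorem extends to supplies and demands $\pm1$ for more than three parts, and whether a polynomial algorithm exists [7, Sec. 5].

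In this paper we answer both questions affirmatively, for any number of parts, and we allow arbitrary weights. We also replace the bound of [1] by one that is at most $\bar p$ on every connected grid, and at most $\bar p/2$ on $n_\mu$-connected grids with at least $2n_\mu-1$ nodes. Unlike the rule of [1], our algorithms plan with the data of the whole grid.

From [5] we borrow the idea of shrinking the graph while maintaining an assignment that is constrained by minimum cuts and optimized for a potential. The new elements are that loads are destinations of the assignment, that the assignment follows paths inside connected regions, and the reductions this permits. Cancelling cycles to obtain a forest is standard (see [4]). The final rounding is that of [8], [9], and the count of migrations comes from [10].

## II. Preliminaries and problem statement

*Notation.* We write $x^+=\max(x,0)$ and $x^-=(-x)^+$. Running times refer to rational data, with $n_\mu$ part of the input.

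*Power grid.* A grid is a connected undirected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n$ nodes. Node $i$ has power $p_i\in\mathbb R$ and is a generator if $p_i>0$. For $X\subseteq\mathcal V$, let $p(X)=\sum_{i\in X}p_i$, and let $\mathcal N(X)$ be the set of nodes outside $X$ with a neighbour in $X$.

*Grid partitions.* Fix $2\le n_\mu\le n$. A *partition* divides $\mathcal V$ into nonempty connected sets $\mathcal V_1,\dots,\mathcal V_{n_\mu}$, the islands. A *migration* moves one node to another island so that the result is again a partition.

*Power imbalance.* Put
$$P_l=p(\mathcal V_l),\qquad P_{\rm tot}=p(\mathcal V),\qquad p^*=P_{\rm tot}/n_\mu,\qquad \bar p=\max_i|p_i|>0 .$$

*Control problem.* We seek a partition whose cost $J=\frac1{n_\mu}\sum_l|P_l|$ is close to the lower bound $J^*=|p^*|$. If $p^*\ge0$, then
$$J-J^*=\frac2{n_\mu}\sum_l P_l^- .\tag{1}$$
The guarantee of [1, Thm. III.1] is $J-J^*\le B$, where
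$$B=\frac2{n_\mu}\sum_{l=1}^{n_\mu}\Big(\bar p\big(\tfrac{n_\mu+1}2-l\big)-|p^*|\Big)^+\ \ge\ \frac{\lfloor n_\mu^2/4\rfloor}{n_\mu}\,\bar p-|p^*| .\tag{2}$$
The inequality follows by keeping the first $\lfloor n_\mu/2\rfloor$ terms.

**Remark 1.** $B$ is the value tabulated in [1]. The formula printed there omits one term. It gives $0$ for two islands in a triangle with powers $1,-\frac12,-\frac12$, where $J\ge\frac12$. Also, the proof in [1] uses its assumption for every pair of neighbouring islands.

## III. A price-based partitioning strategy

On an arbitrary grid we use repeated splitting.

> **Algorithm 1.** Start with the single island $\mathcal V$, and repeat $n_\mu-1$ times:
> 1. Choose an island with $|P_l|>\bar p$ if there is one, and otherwise any island with at least two nodes. Let $\sigma=1$ if $P_l\ge0$, and $\sigma=-1$ otherwise.
> 2. Split it at an edge of a spanning tree such that both sides $X$ satisfy $\sigma p(X)\le\max(|P_l|,\bar p)$.

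To control every island, fix distinct *roots* $r_1,\dots,r_{n_\mu}$ and *targets* $\tau_1,\dots,\tau_{n_\mu}$ such that
$$\sum_l\tau_l=P_{\rm tot},\qquad \tau_l\ge p_{r_l}\ \text{ for all } l,\tag{3}$$
$$|\mathcal N(R)|\ge n_\mu\ \text{ for every nonempty set $R$ of non-root nodes.}\tag{4}$$
In an $n_\mu$-connected grid, (4) holds for any roots, because $\mathcal N(R)$ either contains all roots or separates $R$ from one.

The strategy has two ingredients: prices that single out the places where the graph can be simplified, and reductions applied at those places.

### A. Plans and prices

We maintain a simple *working graph* $H$. Its nodes are disjoint connected subsets of $\mathcal V$, called clusters, and each of its edges comes from an edge of $\mathcal G$. A cluster containing a root is a *terminal*. A generator may be removed from $H$, in which case its power is credited in *shares* to adjacent clusters.

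The *balance* $w(y)$ of a cluster $y$ is $p(y)$ plus its shares, minus $\tau_l$ if $r_l\in y$. We call $y$ a *source* if $w(y)>0$, and a *sink* if $w(y)<0$. Contracting a set of clusters adds their balances.

For a set $R$ of non-terminals, let $\partial R$ be its set of outside neighbours in $H$. Put $\overline R=R\cup\partial R$ and $b(R)=|\partial R|$.

- A *$v$-region* is a connected set of non-terminals of $H$ containing $v$. It is *tight* if it minimizes $b$ among $v$-regions.
- Node $v$ *sees* $y$ if $y\in\overline R$ for some tight $v$-region $R$.
- A *plan* ships nonnegative amounts from sources to sinks they see, so that each source $v$ sends $w(v)$ and each sink $y$ receives $-w(y)$.

For a source $v$, choose $M_1,M_2,\dots$ for as long as possible, with $M_j$ inclusion-minimal among the tight $v$-regions not contained in $M_1\cup\dots\cup M_{j-1}$. If $v$ sees a sink $y$, let $j$ be least with $y\in\overline{M_j}$. Let $Q$ be a shortest path from $v$ to $y$ whose nodes other than $y$ lie in $M_j$, and define the unit cost
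$$c(v,y)=nj+\operatorname{length}(Q).$$
We call $(M_j,Q)$ the *route* of a shipment from $v$ to $y$. Only positive shipments have routes.

Take a plan of minimum cost. By linear programming duality, there are *prices* $\pi_y$ such that each source $v$ ships only to minimizers of $c(v,y)+\pi_y$ among the sinks it sees. Let $S$ be the set of sinks of least price.

### B. Reduction algorithm

To *redirect* a route ending in $S$ is to replace its last node by another neighbour in $S$ of its penultimate node, for all or part of the amount shipped. The region of the route is kept.

> **Algorithm 2.** Start with $H=\mathcal G$ and $Z=\varnothing$. Contract into $r_1$ every component of $\mathcal G-\{r_1,\dots,r_{n_\mu}\}$ with negative total power. While there is a source, perform the following round.
> 1. Compute a minimum-cost plan and the set $S$. Redirect routes, keeping a plan, so that the last edges of the routes ending in $S$ form a forest $F$.
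> 2. **Cut.** If an edge of $H$ with an end in $S$ is not in $F$, delete it and end the round.
> 3. Otherwise, root a tree of $F$ at a node of $S$, and take a deepest node $a\notin S$ in it. Let $u$ be its parent, $L$ its set of children, and $Y=\{a\}\cup L$. Apply the first rule that fits.
>    - **Merge.** If $Y\cup\{u\}$ contains at most one terminal, contract $Y\cup\{u\}$.
>    - **Absorb.** If $w(Y)\le0$, contract $Y$.
>    - **Share.** Credit a share $-w(y)$ of $a$ to each $y\in L$, and the share $w(Y)$ to $u$. Move $a$ from $H$ to $Z$.
>
> Finally, while there is a cluster without a root, join such a cluster to a terminal adjacent to it in $\mathcal G$.

The following results are proved in Section V.

**Lemma 1.** *Assume (3) and (4). Algorithm 2 runs in polynomial time and takes at most $|\mathcal E|$ rounds. It returns a set $Z$ of at most $n_\mu-1$ non-root generators, a division of $\mathcal V\setminus Z$ into connected sets $C_l\ni r_l$, and shares $s_{zl}\ge0$ for $z\in Z$, such that*
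$$\sum_l s_{zl}=p_z,\qquad s_{zl}>0\Rightarrow z\in\mathcal N(C_l),\qquad p(C_l)+\sum_{z\in Z}s_{zl}=\tau_l .$$

**Theorem 1 (signed Győri–Lovász theorem).** *Assume (3) and (4), and let $\gamma>0$ satisfy $p_i\le\gamma$ for all non-root nodes. In polynomial time one can compute a list of partitions with $r_l\in\mathcal V_l$, and positive probabilities on them, such that each $P_l$ has mean $\tau_l$ and ranges within an interval of length $\gamma$. Every partition in the list satisfies $|P_l-\tau_l|<\gamma$ for all $l$.*

**Theorem 2.**

*(a) On every connected grid, Algorithm 1 finds in polynomial time a partition with*
$$J-J^*\le(\bar p-|p^*|)^+ .\tag{5}$$

*(b) If $\mathcal G$ is $n_\mu$-connected and $n\ge2n_\mu-1$, one can find in polynomial time a partition with*
$$\max_l|P_l-p^*|<\bar p\qquad\text{and}\qquad J-J^*\le\frac{\big((\bar p-|p^*|)^+\big)^2}{2\bar p}.\tag{6}$$
*The assumption on $n$ can be dropped if we are given $n_\mu$ nodes whose powers are all at most $p^*$, or all at least $p^*$. These nodes then lie in different islands.*

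*(c) If $\mathcal G$ is 2-connected, the partition in (a) or (b) is reached from any initial partition by $O(n_\mu n)$ migrations, computable in polynomial time.*

**Remark 2.** By (2), the bound (5) is at most $B$ for $n_\mu\ge4$, and the cost bound in (6) is at most $B$ for $n_\mu\ge3$. For $n_\mu=2$ the construction in (b) shares at most one node, and its better placement gives $|P_l-p^*|\le\bar p/2$, hence again $J-J^*\le B$. Theorem 2 gives $J=J^*$ whenever $|p^*|\ge\bar p$, while $B=0$ requires $|p^*|\ge(n_\mu-1)\bar p/2$.

**Remark 3.** Let $\mathcal G$ be $n_\mu$-connected with $P_{\rm tot}=0$, and prescribe roots whose powers have the same sign. If all $p_i=\pm1$, then (6) forces $P_l=0$ for every $l$. This answers the questions of [7]. For general powers we get $\sum_l|P_l|\le n_\mu\bar p/2$, which also improves the bound $2\bar p$ of [7, Prop. 3] for three islands.

## IV. Validation on extremal grids

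All the following grids have $\bar p=1$.

### A. A grid on which greedy migration stalls

Let $n_\mu$ be odd. Take cliques $\mathcal V_1,\dots,\mathcal V_{n_\mu}$, and join consecutive ones completely. Use powers $\pm1$, with at least $n_\mu$ nodes of each sign in each clique and $P_l=l-(n_\mu+1)/2$. The grid is $n_\mu$-connected, and the assumption of [1] holds for all neighbouring islands.

The rule of [1] moves a node only if the smaller of the two imbalances involved increases. No move does so here, and the rule stops at $J=(n_\mu^2-1)/(4n_\mu)$. Theorem 2(b) gives $J=0$. Thus the linear loss in (2) is inherent in that rule.

### B. Grids attaining the bounds

Take a star with powers $\pm1$, $|P_{\rm tot}|\le n_\mu$ and $P_{\rm tot}\equiv n_\mu\pmod 2$. In any partition, $n_\mu-1$ islands are single leaves, and the last has odd imbalance. Hence $J\ge1$, and (5) is attained.

Next take $K_{n_\mu,N}$ with $N\ge n_\mu$, and $\beta\in[0,\frac12]$ with $\beta n_\mu$ an integer. Give the $n_\mu$ hubs power $-\beta$. Give the other $N$ nodes powers $\pm1$ summing to $(1-\beta)n_\mu$, so that $p^*=1-2\beta$.

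An island whose non-hub nodes sum to $i$ has $P_l^-\ge\beta(1-i)$. This is trivial for $i\ge1$. For $i\le0$, either the island contains a hub and $P_l^-\ge\beta-i$, or it is a single node of power $-1$. Summing and using (1), every partition has
$$J-J^*\ge2\beta^2=(1-p^*)^2/2 .$$
So the cost bound in (6) is attained on arbitrarily large grids.

Finally, powers $\pm1$ with $P_{\rm tot}=1$ force $\max_l|P_l-p^*|\ge1-1/n_\mu$, so the first constant in (6) cannot be lowered uniformly in $n_\mu$. Nor can the connectivity be lowered: in $K_{n_\mu-1,N}$ some island is a single node, however large $p^*$ is.

## V. Proof of convergence

We first show that Algorithm 2 maintains the following invariant.

> **(I)** Each cluster contains at most one root, each source is a single non-root node of $\mathcal G$ without shares, and a plan exists.

**Lemma 2.** *If $M$ is a $v$-region and $b(R)\ge b(M)$ for all $v$-regions $R\subseteq M$, then $v$ sees every node of $\overline M$.*

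*Proof.* The function $b(R)=|\overline R|-|R|$ is submodular, because $\overline{R\cup R'}=\overline R\cup\overline{R'}$ and $\overline{R\cap R'}\subseteq\overline R\cap\overline{R'}$. Replacing a set by its component containing $v$ does not increase $b$. Let $T$ be a tight $v$-region. Then $b(T\cap M)\ge b(M)$, so $b(T\cup M)\le b(T)$. Hence $T\cup M$ is a tight $v$-region. ∎

We call such an $M$ a *certificate* for $v$.

**Lemma 3.** *Under (I), step 1 can be performed in polynomial time. Each route $(M,Q)$ from $v$ to $y$ has the following properties, also after any redirections.*

- **(R1)** *No tight $v$-region $R\subsetneq M$ has $\overline R\cap S\ne\varnothing$.*
- **(R2)** *If a node of $Q$ other than $y$ has a neighbour in $S$, then it is the penultimate node and $y\in S$. In particular, only the last node of $Q$ can lie in $S$.*

*Proof.* If $v$ ships to $y$ and sees $u\in S$, then $c(v,y)+\pi_y\le c(v,u)+\pi_u$ and $\pi_u\le\pi_y$. Hence
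$$c(v,y)\le c(v,u),\quad\text{with equality only if } y\in S.\tag{7}$$
Let $M=M_j$. Paths have length less than $n$, so (7) shows that $\overline{M_i}\cap S=\varnothing$ for $i<j$. By minimality of $M_j$, every tight $v$-region $R\subsetneq M_j$ lies in $\bigcup_{i<j}M_i$. This gives (R1).

Suppose that a node $a\ne y$ of $Q$ has a neighbour $u\in S$. Then $u\in\overline{M_j}$ and $c(v,u)\le c(v,y)$, with strict inequality unless $a$ is penultimate. So (7) gives the first claim of (R2). The second follows by applying the first to the predecessor of a node of $S$ on $Q$, since $v\notin S$. Redirection preserves both properties.

The last edges of the routes ending in $S$ form a bipartite graph between $S$ and its complement. Label each edge by the total amount it carries. Around a cycle, alternately raise and lower the labels until one vanishes. The total at each node is unchanged, so redirections realize the new labels and keep a plan. Repeating this gives $F$.

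It remains to compute the regions $M_j$. For a set $A\ni v$ of non-terminals, submodular minimization finds the largest minimizer of $b$ over $\{R:v\in R\subseteq A\}$. If $A$ contains a tight $v$-region, the component of $v$ in this minimizer is the largest one.

Let $W=\bigcup_{i<j}M_i$, and start with the largest tight $v$-region $R$. If $R\subseteq W$, the sequence has ended. Otherwise, as long as there is a $q\in R\setminus\{v\}$ such that the largest tight $v$-region in $R\setminus\{q\}$ exists and is not contained in $W$, replace $R$ by that region. The result is a valid $M_j$. The plan and the prices then come from a linear program. ∎

**Lemma 4.** *Every round preserves (I).*

*Proof.* Let $H'$ be the new graph and $b'$ its boundary function. For each route $(M,Q)$ from $v$ to $y$ that we keep, we find a certificate $M'$ for $v$ in $H'$ such that $\overline{M'}$ contains the image of $y$. By Lemma 2, the shipment remains allowed. Write $\kappa=b(M)$, so that every $v$-region of $H$ has $b\ge\kappa$.

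*Cut.* Let $e$ be the deleted edge and $u\in S$ an end of it. We keep all routes. By (R2) and $e\notin F$, the path $Q$ avoids $e$. Let $M'$ be the component of $v$ in $H'[M]$. Then $y\in\overline{M'}$ and $b'(M')\le\kappa$.

Let $R\subsetneq M'$ be a $v$-region of $H'$, and hence of $H$. If $u\notin\overline R$ in $H$, then $e$ has no end in $R$, and $b'(R)=b(R)\ge\kappa$. Otherwise (R1) gives $b(R)\ge\kappa+1$, so again $b'(R)\ge\kappa$. Thus $M'$ is a certificate.

*Facts for step 3.* Now every edge at $S$ is in $F$. Since $a$ is the penultimate node of a route, it is not a terminal. Its neighbours in $S$ are exactly $L\cup\{u\}$. By the choice of $a$, **each node of $L$ has $a$ as its only neighbour in $H$.**

Put $X=Y\cup\{u\}$. By (R2), any route whose path meets $X$ ends in $X$. In particular, if $a$ is a source, it ships only to $L\cup\{u\}$. No other node of $X$ is a source.

*Merge.* Let $m$ be the new node, and discard the routes starting at $a$. The other routes deliver exactly $-w(X)$ to $X$. So $w(m)\le0$, and the amounts are correct in $H'$. For a route with $v\ne a$ there are three cases.

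(i) $M\cap X=\varnothing$. Take $M'=M$. For $R\subseteq M$ we have $\partial R\cap L=\varnothing$. So $b'(R)=b(R)-1$ if $a,u\in\partial R$, and $b'(R)=b(R)$ otherwise. If this drop occurs for $R$, it also occurs for $M$. Hence $M$ is a certificate.

In the other two cases $M$ meets $X$, and
$$b'(R)\ge\kappa\quad\text{for every $v$-region } R\subseteq M\setminus X.\tag{8}$$
Indeed, as in (i), $b(R)$ drops by at most one, and only if $u\in\partial R$. In that event (R1) gives $b(R)\ge\kappa+1$.

(ii) $X\subseteq M$. Let $M'$ be the image of $M$. Then $b'(M')=\kappa$, and $\overline{M'}$ contains the image of $y$. A $v$-region in $M'$ containing $m$ has the same boundary as its preimage, so it has $b'\ge\kappa$. The other $v$-regions in $M'$ are covered by (8).

(iii) $M$ meets $X$ but does not contain it. As $X$ is connected, it meets $\partial M$. Let $M'$ be the component of $v$ in $M\setminus X$. Its boundary in $H'$ lies in $(\partial M\setminus X)\cup\{m\}$, so $b'(M')\le\kappa$. By (8), $M'$ is a certificate. If $Q$ avoids $X$, then $y\in\overline{M'}$. Otherwise $y\in X$, and the first node of $Q$ in $X$ is adjacent to $M'$, so $m\in\overline{M'}$.

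*Absorb and Share.* Here $X$ contains at least two terminals, so $L$ contains at least one. For each route with $v\ne a$ we first find a tight $v$-region $M'$ of $H$ that is disjoint from $Y$.

If $a\notin M$, then $\overline M\cap L=\varnothing$ because $M$ is connected, and we take $M'=M$.

If $a\in M$, let $M'$ be the component of $v$ in $M\setminus Y$. Then
$$\partial M'\subseteq(\partial M\setminus L)\cup\{a\}.$$
All terminals of $L$ lie in $\partial M$, while $b(M')\ge\kappa$. So the inclusion is an equality, $M'$ is tight, and $L$ contains exactly one terminal. Then $u$ is a terminal, so $u\in\partial M$ and $a,u\in\partial M'$. If $y\notin X$, then $Q$ avoids $X$ and $y\in\overline{M'}$.

In both cases, either $y\in\overline{M'}$, or $y\in L$ and $a\in\partial M'$. This also holds for redirected routes.

If $L$ contains two or more terminals, we have just shown that no route with $v\neq a$ passes through $a$. Then $a$ itself supplies all of $L$, and it also ships to $u$ because $\{a,u\}\in F$. Hence $w(Y)>0$. So Absorb never joins two terminals.

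All routes into $L$, and all routes starting at $a$, have $a$ as their penultimate node. Redirect the routes with penultimate node $a$, without changing the total at any sink, so that the supply $w(a)^+$ of $a$ is used for $L$ first.

If $w(Y)\le0$, that supply goes entirely to $L$. Discard the routes starting at $a$. The other routes deliver $-w(Y)$ to the contracted terminal. For subsets of $M'$ the contraction only renames the boundary node $a$, so $M'$ is the required certificate.

If $w(Y)>0$, then $a$ is a source. It alone supplies $L$, and it ships $w(Y)$ to $u$. These shipments are exactly the shares, and we discard their routes. The new balances are zero on $L$ and nonpositive at $u$, and they match the remaining routes, none of which ends in $Y$. For $R\subseteq M'$, deleting $a$ lowers $b(R)$ by one if $a\in\partial R$, and leaves it unchanged otherwise. If $a\in\partial R$, then $a\in\partial M'$. So $M'$ is a certificate.

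No rule creates a source or joins two terminals, so (I) is preserved. ∎

*Proof of Lemma 1.* By (4), each component $K$ of $\mathcal G-\{r_1,\dots,r_{n_\mu}\}$ is adjacent to all roots. So the initial contraction is possible. After it, by (3), the terminals have $w\le0$ and all balances sum to zero.

Each remaining component $K$ has $b(K)=n_\mu$, and by (4) it is a tight region for each of its nodes. These nodes therefore see all of $K$ and all terminals. The sources in $K$ can supply the sinks in $K$ and send the surplus $p(K)\ge0$ to any terminals. Hence (I) holds initially, and by Lemma 4 it holds throughout.

Every round removes an edge, so there are at most $|\mathcal E|$ rounds. Each balance is a sum of distinct initial balances, so by Lemma 3 each round takes polynomial time.

A Share step needs two non-isolated terminals, and it permanently isolates at least one. Hence $|Z|\le n_\mu-1$. By (I), the shared node $a$ is a non-root generator. Its shares sum to $p_a$ and go to adjacent clusters.

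When no source remains, the existence of a plan forces every balance to be zero. By (4) and $|Z|<n_\mu$, every component of $\mathcal G-Z$ contains a root. So the final joining step can be completed, and it keeps all balances zero. The resulting clusters are the sets $C_l$. ∎

*Proof of Theorem 1.* We round as in [8], [9]. Take the output of Lemma 1. Order $Z=\{z_1,\dots,z_q\}$ by nonincreasing power, and set $p_{z_{q+1}}=0$. Put $f_{jl}=s_{z_jl}/p_{z_j}$ and $g_{jl}=\lfloor\sum_{i\le j}f_{il}\rfloor$. Consider the polytope of all $\xi\ge0$ that vanish wherever $f$ does and satisfy
$$\sum_l\xi_{jl}=1,\qquad g_{jl}\le\sum_{i\le j}\xi_{il}\le g_{jl}+1\qquad\text{for all } j,l.$$
This is a flow polytope with integer bounds: for each $l$ take a directed path, and let $z_j$ feed the amount $\xi_{jl}$ into its $j$-th node. So its vertices are integral. It contains $f$, and the constructive form of Carathéodory's theorem writes $f$, in polynomial time, as a convex combination of vertices with positive coefficients.

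A vertex assigns each $z_j$ to an adjacent set $C_l$, and so defines a partition. Using the coefficients as probabilities gives $\mathbb E P_l=\tau_l$. Summation by parts yields
$$P_l=p(C_l)+\sum_{j=1}^q(p_{z_j}-p_{z_{j+1}})\sum_{i\le j}\xi_{il}.$$
Each inner sum takes one of two consecutive values, and the coefficients are nonnegative with total $p_{z_1}\le\gamma$. So $P_l$ ranges within an interval of length $\gamma$. If some outcome had $|P_l-\tau_l|=\gamma$, the mean $\tau_l$ would be an endpoint of this interval. That would force $P_l\equiv\tau_l$, a contradiction. ∎

*Proof of Theorem 2.* (a) Suppose that the edge required in Algorithm 1 does not exist. Then each tree edge has a side $X$ with $\sigma p(X)>\max(|P_l|,\bar p)$, and its other side has $\sigma p<0$. Orient the edge towards $X$. Some node $a$ has all its edges oriented inwards, so every branch at $a$ has $\sigma p<0$. For an edge at $a$, the side containing $a$ then has $\sigma p\le\sigma p_a\le\bar p$, a contradiction.

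If $|P_l|>\bar p$, the island has at least two nodes, and both new islands have $\sigma p\in[0,|P_l|]$. So $\sum_l|P_l|$ is unchanged. If all splits are of this kind, then $J=J^*$. Otherwise, at some point all islands have $|P_l|\le\bar p$. Each later split gives islands with $\sigma p\in[|P_l|-\bar p,\bar p]$, so this property persists and $J\le\bar p$. This proves (5).

(b) Among $2n_\mu-1$ nodes, there are $n_\mu$ with $p_i\le p^*$ or $n_\mu$ with $p_i\ge p^*$. Take them, or the given nodes, as roots. Apply Theorem 1 with $\gamma=\bar p$, either to $p$ with targets $p^*$ or to $-p$ with targets $-p^*$. In both cases each $P_l$ has mean $p^*$, lies in an interval $[\alpha_l,\alpha_l+\bar p]$, and satisfies $|P_l-p^*|<\bar p$.

These conclusions are symmetric under a change of sign, so assume $p^*\ge0$. If $\alpha_l\ge0$, then $P_l^-=0$. Otherwise put $\beta=-\alpha_l>0$, so that $p^*\le\bar p-\beta$. On $[-\beta,\bar p-\beta]$, convexity gives $x^-\le\beta(\bar p-\beta-x)/\bar p$. Hence
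$$\mathbb E P_l^-\le\frac{\beta(\bar p-p^*-\beta)}{\bar p}\le\frac{\big((\bar p-p^*)^+\big)^2}{4\bar p}.$$
By (1), the partition of least cost in the list satisfies (6).

(c) Akitaya et al. [10, Thm. 5 and its proof] show that any two partitions of a 2-connected $n$-node graph into $n_\mu$ unlabelled nonempty connected parts are joined by $O(n_\mu n)$ migrations, computable in polynomial time. Apply this to the initial partition and the computed one. ∎

## VI. Conclusions

The gap $J-J^*$ can be bounded independently of the number of islands, by (5) on all connected grids and by (6) on $n_\mu$-connected grids with at least $2n_\mu-1$ nodes. Both bounds are sharp and are achieved in polynomial time.

The planning is centralized, and the guarantees concern only the final partition. Moreover, sparse transmission grids often violate (4), in which case we guarantee only (5). Whether a consensus-based local rule can achieve (6) remains open.
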